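# The Gaussian Mixing Mechanism in One Dimension: A Short Proof of Its Privacy Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** A noisy Gaussian sketch of a data matrix is differentially private. Lev et al. (2025) determined its Rényi differential privacy (RDP) curve and derived a guarantee for a version that adapts its noise to the data. We give a short proof of these results. On neighboring datasets, a row of the sketch is obtained by applying one common randomized map to $\mathcal N(0,1)$ and to $\mathcal N(0,1-1/\gamma)$. One scalar integral then gives the divergence in both directions, with no determinants, matrix inverses or worst-case optimization. We recover the RDP curve exactly, and the adaptive guarantee with its original constants in every case that the original argument supports. As printed, the adaptive guarantee also covers two regimes in which it can fail. We give a counterexample and a corrected statement for each.

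## 1 Introduction

Random projections compress large datasets, and their randomness can also protect individual records in the sense of *differential privacy* (DP) (Dwork et al., 2006). For a dataset $X\in\mathbb R^{n\times d}$, the *Gaussian mixing mechanism* releases

$$
\mathcal M_\sigma(X)=\mathsf SX+\sigma\xi, \tag{GaussMix}
$$

where $\mathsf S\in\mathbb R^{k\times n}$ and $\xi\in\mathbb R^{k\times d}$ have independent standard Gaussian entries.

The main privacy theorem of Lev et al. (2025, Theorem 1) concerns this mechanism with $\sigma$ chosen from a private estimate of $\lambda_{\min}(X^\top X)$. Most of the work in its proof goes into their Lemma 1, which gives the RDP curve for fixed $\sigma$ through a multivariate calculation. We show that a scalar calculation suffices.

**Intuition for the Proof.** Suppose the rows have norm at most one and $X^\top X+\sigma^2I\succeq\gamma I$. The sketch depends on the data only through this matrix. For any row $x$, the matrix equals $\gamma xx^\top$ plus a positive semidefinite remainder, so the sketch behaves as though the data held $\gamma$ copies of $x$. Removing the row leaves $\gamma-1$ copies and the same remainder. An adversary can therefore do no better than to distinguish variance $\gamma$ from variance $\gamma-1$.

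**Contributions.**

- **A scalar proof of the RDP curve.** We prove Lemma 1 of Lev et al. in full. The same integral gives their Corollary 1 in two lines.
- **The adaptive guarantee.** We deduce their Theorem 1 with its original constants whenever its two implicit assumptions hold: the rows are normalized, and the quoted bound for the Gaussian mechanism is valid.
- **The remaining parameters.** We show that the printed theorem is false if either assumption is dropped. Our version covers all parameters, after a rescaling of the noise rule and a correction to the cost of the eigenvalue estimate.

**Organization of the Paper.** Sections 2 and 3 cover earlier work and background. Section 4 contains the complete proofs of the lemma and the theorem, and Section 5 applies them to regression. The appendices hold the auxiliary proofs and the counterexamples.

## 2 Related Work

Blocki et al. (2012) showed that Gaussian projections are private when the singular values of the input are large. Sheffet (2017, 2019) developed this for regression, including a private test of the smallest singular value.

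The closest work is Lev et al. (2025), to whom the RDP curve and the adaptive algorithm are due. We refer throughout to its arXiv version. Lev et al. (2026a) restate the adaptive guarantee for rows of norm at most one. Lev et al. (2026b) extend the RDP analysis to fast sketches, again using the divergence formula for multivariate Gaussians. Wei et al. (2023) characterize the exact $(\varepsilon,\delta)$ guarantee of Gaussian projection through leverage scores, starting from a formula for arbitrary pairs of multivariate Gaussians. It was thus already known that one scalar governs privacy.

Comparing two pairs of distributions through a common randomized map is the method of Blackwell (1953). Hansen and Torgersen (1974) relate this ordering to the semidefinite order for Gaussian mean models. In privacy, the method appears in Kairouz et al. (2015), Dong et al. (2022), and the dominating pairs of Zhu et al. (2022). The picture of a record hidden among copies of itself comes from the analysis of shuffling by Feldman et al. (2021). Our contribution is to write down such a map for GaussMix and use it in place of the matrix calculation.

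## 3 Preliminaries

**Basic Notation.** We write $a_+=\max\{a,0\}$ and $\lambda(X)=\lambda_{\min}(X^\top X)$. The relation $A\succeq B$ means that $A-B$ is positive semidefinite. The variable $\mathsf z$ is standard Gaussian, so $\Pr(\mathsf z>b)\le\frac12e^{-b^2/2}$ for $b\ge0$.

**Differential Privacy.** All rows have norm at most a known bound $C>0$. Two datasets are neighbors, written $X\simeq X'$, if one is obtained from the other by setting a row to zero. If $X'$ is the one with the zeroed row, then

$$
X'^\top X'\preceq X^\top X\preceq X'^\top X'+C^2I,
\qquad\text{so}\qquad 0\le\lambda(X)-\lambda(X')\le C^2. \tag{1}
$$

Let $P,Q$ be the output laws of a mechanism on an ordered pair of neighbors. The mechanism is $(\varepsilon,\delta)$-DP if every such pair satisfies

$$
P(E)\le e^\varepsilon Q(E)+\delta\quad\text{for all events }E. \tag{2}
$$

For $\alpha>1$, it is $(\alpha,r)$-RDP (Mironov, 2017) if every such pair, with densities $p,q$, satisfies

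$$
D_\alpha(P\|Q):=\frac1{\alpha-1}\log\int p^\alpha q^{1-\alpha}\le r.
$$

It is $(\rho,w)$-tCDP (Bun et al., 2018) if it is $(\alpha,\rho\alpha)$-RDP for all $\alpha\in(1,w)$.

We use two basic properties of $D_\alpha$: it adds over independent coordinates, and it cannot increase when the same randomized map is applied to both arguments (van Erven and Harremoës, 2014). We also use the following conversion.

**Proposition 1** (Canonne et al., 2020, Proposition 12). *If $D_\alpha(P\|Q)\le r$ and $\delta\in(0,1)$, then (2) holds with $\varepsilon=r+\log(1-\frac1\alpha)-\frac{\log(\alpha\delta)}{\alpha-1}$.*

**Gaussian Mechanism.** Let $\varepsilon_{\rm G}(\eta,\delta)$ be the privacy cost of adding $\mathcal N(0,\eta^2)$ noise to a scalar of sensitivity one. That is, it is the least $\varepsilon\ge0$ such that (2) holds for $P=\mathcal N(0,\eta^2)$ and every $Q=\mathcal N(m,\eta^2)$ with $|m|\le1$.

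**Proposition 2.** *For all $\eta>0$ and $\delta\in(0,1)$,*
$$
\varepsilon_{\rm G}(\eta,\delta/2)\le\frac{\sqrt{2\log(1/\delta)}}{\eta}+\frac1{2\eta^2}.
$$

Both propositions are standard. Appendix A proves them for completeness.

## 4 Rényi-DP Analysis in One Dimension

We first fix the noise level.

**Lemma 1.** *Let $\gamma>1$ and $X\simeq X'$, and suppose $\lambda(X)+\sigma^2\ge\gamma C^2$. For $1<\alpha<\gamma$, the order-$\alpha$ divergence between $\mathcal M_\sigma(X)$ and $\mathcal M_\sigma(X')$, in either direction, is at most*
$$
\varphi(\alpha;k,\gamma)=\frac{k}{2(\alpha-1)}\left[\alpha\log\Big(1-\frac1\gamma\Big)-\log\Big(1-\frac\alpha\gamma\Big)\right].
$$

Given a lower bound $\overline\lambda\le\lambda(X)$, the choice $\gamma=(\sigma^2+\overline\lambda)/C^2$ gives Lemma 1 of Lev et al. (2025).

*Proof.* **Reduction to scalars.** By (1), the dataset that retains the differing row $x$ satisfies the hypothesis. The conclusion is symmetric, so we may call that dataset $X$. Put $\Sigma=X^\top X+\sigma^2I$. The two outputs have $k$ independent rows, with laws $\mathcal N(0,\Sigma)$ and $\mathcal N(0,\Sigma-xx^\top)$ respectively.

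Since $\Sigma\succeq\gamma C^2I\succeq\gamma xx^\top$, we can define a randomized map from $\mathbb R$ to $\mathbb R^d$ by

$$
T(y)=\sqrt\gamma\,y\,x+\mathsf w,\qquad \mathsf w\sim\mathcal N(0,\Sigma-\gamma xx^\top). \tag{3}
$$

Adding covariances shows that $T$ sends $P=\mathcal N(0,1)$ to $\mathcal N(0,\Sigma)$ and sends $Q=\mathcal N(0,1-1/\gamma)$ to $\mathcal N(0,\Sigma-xx^\top)$. The two divergences are therefore at most $kD_\alpha(P\|Q)$ and $kD_\alpha(Q\|P)$.

**The scalar integral.** Put $t=1/\gamma$. For any real $s<\gamma$,

$$
\int p^sq^{1-s}
=\frac{(1-t)^{(s-1)/2}}{\sqrt{2\pi}}\int_{\mathbb R}\exp\Big(-\frac{1-st}{1-t}\cdot\frac{y^2}2\Big)dy
=\frac{(1-t)^{s/2}}{(1-st)^{1/2}}.
$$

Taking $s=\alpha$ gives $kD_\alpha(P\|Q)=\varphi(\alpha;k,\gamma)$. The logarithm of the right side vanishes at $t=0$, and differentiating in $t$ shows that it equals

$$
\frac{s(s-1)}2J(s),\qquad\text{where}\quad J(s)=\int_0^{t}\frac{u\,du}{(1-u)(1-su)}.
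$$

The integrand of $J$ increases with $s$. Taking $s=1-\alpha$ and $s=\alpha$ therefore gives

$$
D_\alpha(Q\|P)=\frac\alpha2J(1-\alpha)\le\frac\alpha2J(\alpha)=D_\alpha(P\|Q).\qquad\blacksquare
$$

The identity $\varphi=\frac{k\alpha}2J(\alpha)$ also yields the tCDP guarantee, as shown in Appendix B.

**Corollary 1.** *If $\gamma>5/2$, then $\varphi(\alpha;k,\gamma)\le k\alpha/(2\gamma^2)$ for $1<\alpha\le2\gamma/5$. In the setting of Lemma 1, GaussMix is thus $(k/(2\gamma^2),\,2\gamma/5)$-tCDP.*

**Tightness of Bound.** Suppose $\|x\|=C$ and $\Sigma x=\gamma C^2x$. Then $x^\top\mathsf w=0$ almost surely, so $y$ can be recovered from $T(y)$. The map loses no information, and the bound $\varphi$ is attained.

**Comparison to Existing Proofs.** The proof in Lev et al. (2025, Appendix B) has five steps:

1. Apply the multivariate divergence formula of Gil et al. (2013) to Kronecker-product covariances.
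2. Simplify it with two rank-one determinant identities.
3. Prove monotonicity in the leverage $x^\top\Sigma^{-1}x$, and bound the leverage.
4. Compute and compare the divergence in the other direction.
5. Check the domain of the formula using a rank-one inverse identity.

The map (3) and one scalar Gaussian integral replace steps 1, 2, 3 and 5. Step 4 becomes the substitution $s=1-\alpha$. The derivative behind $J$ also appears in their step 3. Here it settles step 4, and it replaces the discriminant and root estimates in their proof of Corollary 1.

**Instance Specific Bound.** The algorithm of Lev et al. estimates $\lambda(X)$ from below and adds only the noise that is missing.

> **Algorithm 1** (`ModifiedGaussMix`). **Input:** $X$, row bound $C$, parameters $k,\gamma,\tau,\eta$.
>
> 1. Draw $\mathsf L=\lambda(X)-\eta C^2(\tau-\mathsf z)$.
> 2. Define $\sigma(\ell)=\gamma C$ if $\gamma\le\tau$, and $\sigma(\ell)=\sqrt{(\gamma C^2-\ell_+)_+}$ otherwise.
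> 3. Output $\mathcal M_{\sigma(\mathsf L)}(X)$, using fresh randomness.

We need only one property of the noise rule, which both branches satisfy when $\gamma>1$:

$$
\sigma(\ell)^2+\ell_+\ge\gamma C^2\quad\text{for all }\ell\in\mathbb R. \tag{4}
$$

The second branch is printed in Lev et al. (2025) as $\sigma(\ell)^2=C^2(\gamma-\ell_+)_+$. That rule agrees with step 2 when $C=1$, and it satisfies (4) whenever $C\le1$. For general $C$, step 2 is their rule applied to $X/C$ and scaled back.

**Theorem 1.** *Let $\delta\in(0,1)$, $k\ge1$, $\eta>0$, $\gamma>1$ and $\tau\ge\sqrt{2\log(3/\delta)}$, and put*
$$
\varepsilon_{\rm S}=\min_{1<\alpha<\gamma}\left\{\varphi(\alpha;k,\gamma)+\frac{\log(3/\delta)+(\alpha-1)\log(1-1/\alpha)-\log\alpha}{\alpha-1}\right\}.
$$
*Algorithm 1, with any measurable noise rule satisfying (4), is $(\varepsilon_{\rm G}(\eta,\delta/2)+\varepsilon_{\rm S},\,\delta)$-DP.*

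*In particular, let $c=\sqrt{2\log(3.75/\delta)}$. The algorithm is $(\widetilde\varepsilon,\delta)$-DP with*
$$
\widetilde\varepsilon=\frac c\eta+\varepsilon_{\rm S} \tag{5}
$$
*whenever $\varepsilon_{\rm G}(\eta,\delta/2)\le c/\eta$. This holds, for example, if $c/\eta\le2\log3.75\approx2.64$.*

*Proof.* We follow the usual argument for composition. Fix an ordered pair $X\simeq X'$ and an event $E$, and let $\mathsf L,\mathsf L'$ be the two eigenvalue estimates. Write $\varepsilon_{\rm G}=\varepsilon_{\rm G}(\eta,\delta/2)$ and define

$$
f(\ell)=\Pr(\mathcal M_{\sigma(\ell)}(X)\in E),\qquad
g(\ell)=\Pr(\mathcal M_{\sigma(\ell)}(X')\in E),\qquad
h=\min\{1,e^{\varepsilon_{\rm S}}g\}.
$$

If $\ell\le\lambda(X)$, then also $\ell_+\le\lambda(X)$, so (4) gives the hypothesis of Lemma 1. That lemma and Proposition 1 give $f(\ell)\le h(\ell)+\delta/3$. Since $\Pr(\mathsf L>\lambda(X))=\Pr(\mathsf z>\tau)\le\delta/6$,

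$$
\mathbb Ef(\mathsf L)\le\mathbb Eh(\mathsf L)+\delta/2.
$$

By (1), $\mathsf L/C^2$ and $\mathsf L'/C^2$ are Gaussians of variance $\eta^2$ whose means differ by at most one. Apply the definition of $\varepsilon_{\rm G}$ to the events $\{h>u\}$ and integrate over $u\in(0,1)$ to get

$$
\mathbb Eh(\mathsf L)\le e^{\varepsilon_{\rm G}}\,\mathbb Eh(\mathsf L')+\delta/2
\le e^{\varepsilon_{\rm G}+\varepsilon_{\rm S}}\,\mathbb Eg(\mathsf L')+\delta/2.
$$

The last two displays give (2) for the algorithm.

For the final sentence, put $b=\sqrt{2\log(1/\delta)}$. If $c/\eta\le2\log3.75$, then

$$
c-b=\frac{2\log3.75}{c+b}\ge\frac{\log3.75}c\ge\frac1{2\eta},
$$

so Proposition 2 gives $\varepsilon_{\rm G}\le c/\eta$. $\blacksquare$

**Relation to the Printed Statement.** Equation (5) is exactly the bound in Theorem 1 of Lev et al. (2025). Their proof takes the Gaussian mechanism to be $(c/\eta,\delta/3)$-DP. Whenever that is true, our condition $\varepsilon_{\rm G}(\eta,\delta/2)\le c/\eta$ holds, so nothing is lost.

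The result they quote for this step (Dwork and Roth, 2014, Theorem A.1) assumes $c/\eta<1$. It is known not to extend to all $\eta$ (Balle and Wang, 2018), although the printed theorem allows every $\eta>0$. The next proposition shows that neither this restriction nor the rescaling can be removed by a better proof.

**Proposition 3.** *With the printed noise rule, $\gamma>5/2$ and $\tau=\sqrt{2\log(3/\delta)}$, the guarantee (5) fails*

- *(a) on an instance with $C=1$ and small $\eta$, and*
- *(b) on an instance with $c/\eta<1$ and large $C$.*

The proof is in Appendix C. It also shows that a term of order $\eta^{-2}$, as in Proposition 2, is necessary.

## 5 Application to Private Least Squares

Suppose the covariates satisfy $\|x_i\|\le C_X$ and the responses satisfy $|y_i|\le C_Y$. The `LinearMixing` procedure of Lev et al. runs Algorithm 1 on $[X,Y]$ with $C^2=C_X^2+C_Y^2$, $\eta=\gamma/\sqrt k$ and $\tau=\sqrt{2\log(3/\delta)}$. It then solves least squares on the output.

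**Theorem 2.** *For all $k\ge1$, $\varepsilon>0$ and $\delta\in(0,1)$, some $\gamma>5/2$ satisfies $\varepsilon_{\rm G}(\gamma/\sqrt k,\delta/2)+\varepsilon_{\rm S}\le\varepsilon$. With any such $\gamma$, the procedure is $(\varepsilon,\delta)$-DP.*

*Proof.* For large $\gamma$, Corollary 1 with $\alpha=\sqrt\gamma$ gives

$$
\varepsilon_{\rm S}\le\frac{k}{2\gamma^{3/2}}+\frac{\log(3/\delta)}{\sqrt\gamma-1}. \tag{6}
$$

This bound and the one in Proposition 2 tend to zero as $\gamma\to\infty$. Privacy follows from Theorem 1, because the estimator is a function of the sketch. $\blacksquare$

## 6 Discussion and Conclusion

The privacy of GaussMix follows from the inequality $\Sigma\succeq\gamma xx^\top$, which lets both neighboring outputs be simulated from scalar Gaussians. The simulation does not depend on the choice of divergence. Any privacy measure that respects post-processing is therefore bounded by its value on $\mathcal N(0,I_k)$ and $\mathcal N(0,(1-1/\gamma)I_k)$, taken in the worse order. We have not revisited the utility bounds or the experiments of Lev et al.

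## Appendix A: Proofs of Propositions 1 and 2

**Proposition 1.** For any real $\varepsilon$, the function $v\mapsto(v-e^\varepsilon)/v^\alpha$ on $v>0$ is maximized at $v=\alpha e^\varepsilon/(\alpha-1)$. Its maximum is $K=\frac1\alpha(1-\frac1\alpha)^{\alpha-1}e^{-(\alpha-1)\varepsilon}$. Hence

$$
P(E)-e^\varepsilon Q(E)=\int_E\Big(\frac pq-e^\varepsilon\Big)dQ\le K\int\Big(\frac pq\Big)^\alpha dQ\le Ke^{(\alpha-1)r}.
$$

For the stated $\varepsilon$, the right side equals $\delta$. $\blacksquare$

**Proposition 2.** Put $b=\sqrt{2\log(1/\delta)}$. At the point $\eta\mathsf z$, the log density ratio of $\mathcal N(0,\eta^2)$ to $\mathcal N(m,\eta^2)$ is $-m\mathsf z/\eta+m^2/(2\eta^2)$. For $|m|\le1$, this exceeds $b/\eta+1/(2\eta^2)$ with probability at most $\Pr(\mathsf z>b)\le\delta/2$. Splitting any event according to whether this happens proves the claim. $\blacksquare$

## Appendix B: Proof of Corollary 1

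In $J(\alpha)$, use $1-u\ge1-\alpha u$, substitute $u=v/\gamma$, and use $\alpha/\gamma\le2/5$. This gives

$$
\gamma^2J(\alpha)\le\int_0^1\frac{v\,dv}{(1-2v/5)^2}=\frac{25}4\Big(\frac23-\log\frac53\Big)<1,
$$

where the last step uses $\log(5/3)>0.51$. Therefore $\varphi=\frac{k\alpha}2J(\alpha)\le\frac{k\alpha}{2\gamma^2}$. $\blacksquare$

## Appendix C: Proof of Proposition 3

Take $\delta=1/10$, so that $\tau<c<2.7$. In both examples $\gamma\ge3$, so the second branch of the algorithm runs.

**(a)** Let $C=k=1$ and $\gamma=3$. Take $X=I_d$, and obtain $X'$ by zeroing the first row. Then $\lambda(X)=1$ and $\lambda(X')=0$. On either input, given the estimate $\ell$, the last $d-1$ output coordinates are independent centered Gaussians of variance $1+(3-\ell_+)_+$. This variance is below $7/2$ when $\ell>1/2$ and above $7/2$ when $\ell<1/2$.

Let $E$ be the event that the mean square of these coordinates is below $7/2$. By the law of large numbers and bounded convergence, its probabilities on $X$ and $X'$ tend, as $d\to\infty$, to

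$$
\Pr\Big(\mathsf z>\tau-\frac1{2\eta}\Big)\qquad\text{and}\qquad
\Pr\Big(\mathsf z>\tau+\frac1{2\eta}\Big)\le e^{-1/(8\eta^2)}.
$$

For $\eta\le1/6$, the first limit is at least $1/2$. Any $\varepsilon$ that is valid in all dimensions must then satisfy $\frac12\le e^{\varepsilon-1/(8\eta^2)}+\frac1{10}$, and so

$$
\varepsilon\ge\frac1{8\eta^2}-1.
$$

At $\eta=1/100$ this requires $\varepsilon\ge1249$. However, choosing $\alpha=2$ gives $\varepsilon_{\rm S}<3$, so $\widetilde\varepsilon<273$.

**(b)** Let $d=1$, $\eta=3$ and $\gamma=C^2=k$. Let $X$ have twenty rows equal to $C$, and obtain $X'$ by zeroing one of them. The event $\mathsf z\ge-3$ has probability greater than $0.99$. On this event the estimate on either input is at least $19C^2-18C^2=\gamma$, so the printed rule adds no noise. The $k$ output entries are then independent centered Gaussians, of variance $20C^2$ on $X$ and $19C^2$ on $X'$.

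Let $E$ be the event that their mean square exceeds $19.5\,C^2$. For large $k$, its probability is at least $0.98$ on $X$ and at most $0.02$ on $X'$. Meanwhile $c/\eta<0.9$, so (6) gives $\widetilde\varepsilon<1$ for large $k$. Since $0.98>0.02e+0.1$, the guarantee fails. $\blacksquare$
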